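# A Connection Between Modalities Can Always Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu (2023) explained the benefit of multimodal training through two stages: learn a *connection* between the modalities from unlabeled pairs, and learn a predictor from a few labels. That guarantee needs Lipschitz predictors and a second modality that is nearly a function of the first. We show that, under squared loss, neither is needed. For every distribution of pairs, one can learn without labels a single generative connection that competes with the best unimodal model in a given class on all downstream tasks at once. The rate is that of one scalar regression, and it does not depend on the size or geometry of the generated modality. It is $\tilde O(d/m)$ for classes of pseudo-dimension $d$, and $O(m^{-2/(2+p)})$ for entropy exponent $p<2$. The first is optimal up to logarithms and the second up to constants. We also obtain a converse to Lu's theory: if any algorithm learns the tasks one at a time, then a connection serving all of them can be learned without labels.

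## 1 Introduction

In 1688, William Molyneux asked John Locke whether a man born blind, who can tell a cube from a sphere by touch, could tell them apart on first gaining sight. At issue is how much shared experience is needed before knowledge passes from one sense to another.

Lu [1] gave this question a statistical form. A learner sees many unlabeled pairs $(x,y)$ and few labels $z$, and is tested on $x$ alone. It learns a connection $\hat g$ from $x$ to $y$, learns a predictor $\hat f$ on both modalities, and composes them. The resulting bound is small when the predictors are Lipschitz and $y$ is close in norm to $g(x)$ for some $g$ in a learnable class. From this, [1] draws a practical recommendation: learn the connection with a generative model.

Real data seldom meet these conditions. A caption does not determine an image, and a classifier need not be continuous. The recommendation also runs against a well-known maxim of Vapnik [2]:

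> *"When solving a given problem, try to avoid solving a more general problem as an intermediate step."*

Generating a whole modality looks much harder than predicting one number from it. We prove that, as far as the downstream tasks can tell, it is not.

Let $\mathcal F$ be a class of multimodal predictors, which we call *heads*, and let $\mathcal H$ be a class of unimodal predictors. From $m$ unlabeled pairs we learn a conditional distribution $\hat g(x)$ for $y$. For every $f\in\mathcal F$ simultaneously, averaging $f$ over the generated $y$ predicts the real $f(x,y)$ almost as well as the best member of $\mathcal H$ tuned for $f$. The error depends only on the entropies of these two scalar classes. Nothing is assumed about the distribution, and no class of connections is specified.

Section 2 gives the setting and an example. Section 3 states the main theorem and its converse. Section 4 gives lower bounds, and Section 5 discusses limitations. All proofs are in the appendix.

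### 1.1 Related Works

**Theory of multimodal learning.** Besides [1], Huang et al. [3] compare the representations learned from different sets of modalities, and [4, 5] prove computational separations. Ge et al. [6] analyze maximum likelihood pretraining in a well-specified model, paying for the complexity of the whole model.

**Privileged information.** A modality seen only in training is privileged information [7], and it can be exploited by distillation [8]. Xia and Wainwright [9] prove localized bounds for fitting a multimodal teacher and then training a unimodal student on its outputs. Section 4.1 compares this approach with ours.

**One model for many tasks.** Outcome indistinguishability [10], omniprediction [11] and decision calibration [12] ask one forecast to serve many users. For non-binary outcomes, existing methods handle finite families of tests [13], losses with a small basis [14], finitely many labels [15], or tests in a reproducing kernel Hilbert space [16], at rates $m^{-1/2}$ or slower. The closest precedent for fast rates is Chernov and Vovk [17], who obtain constant cumulative regret against finitely many experts, each with its own mixable proper loss. We know of no earlier distribution-free guarantee for general VC classes of heads on an arbitrary outcome space, and none at the optimal nonparametric rate.

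**Tools.** Our complexity measure and comparison lemma follow the analysis of scalar regression in [18, 19]. The algorithm combines second-order exponential weights [20], minimum distance estimation [21] and weighted gradient averaging [22]. We pass from a fixed sample to new inputs by leave-one-out symmetry [23] and bagging [24]. The labeled stage is a two-point variant of Q-aggregation [25]. The converse enumerates labelings as in [26].

## 2 Setting

Let $\mu$ be an unknown distribution of $(x,y,z)\in\mathcal X\times\mathcal Y\times[0,1]$. We take $\mathcal X$ and $\mathcal Y$ countable to avoid questions of measurability. No bound depends on them. Fix nonempty classes $\mathcal F\subset[0,1]^{\mathcal X\times\mathcal Y}$ and $\mathcal H\subset[0,1]^{\mathcal X}$. The letter $C$ denotes universal constants.

A *connection* $g$ maps each $x$ to a distribution on $\mathcal Y$. For a distribution $q$ on $\mathcal Y$, write $f(x,q)=\mathbb E_{y\sim q}f(x,y)$, and set $(f\circ g)(x)=f(x,g(x))$. For $u:\mathcal X\to[0,1]$, let

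$$L(u)=\mathbb E\,(u(x)-z)^2,\qquad L_f(u)=\mathbb E\,(u(x)-f(x,y))^2 .$$

We judge a connection by its worst task:

$$\mathrm{Reg}(g)=\sup_{f\in\mathcal F}\Big[L_f(f\circ g)-\inf_{h\in\mathcal H}L_f(h)\Big].$$

**Definition (Regression rate).** Let $N(\mathcal F,\delta)$ be the least integer such that, for every probability measure $Q$, the class $\mathcal F$ can be covered by that many sets of $L_2(Q)$-diameter at most $\delta$. Put $\mathcal E(\delta)=1+\ln N(\mathcal F,\delta)+\ln N(\mathcal H,\delta)$ and

$$r_s=\inf_{0<\alpha\le\gamma}\Big\{\alpha+\frac1{\sqrt s}\int_\alpha^\gamma\!\sqrt{\mathcal E(\delta)}\,d\delta+\gamma^2+\frac{\mathcal E(\gamma)}s\Big\},\qquad \bar r_m=\frac1m\sum_{s=1}^m r_s .$$

We write $r_s(\mathcal F)$ and $\bar r_m(\mathcal F)$ when the term for $\mathcal H$ is omitted.

The quantity $r_s$ is the usual entropy bound for one regression problem with $s$ samples [18, 19]. It is nonincreasing in $s$ and lies in $[1/s,3]$. Direct substitution gives the following orders, with constants depending on $p$.

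| Classes | Upper bound on $\bar r_m$ |
|---|---|
| pseudo-dimension at most $d$, so $\mathcal E(\delta)\le Cd\ln(2/\delta)$ by [27] | $d\log^2m/m$ |
| $\mathcal E(\delta)=O(\delta^{-p})$, $0<p<2$ | $m^{-2/(2+p)}$ |
| $\mathcal E(\delta)=O(\delta^{-2})$ | $m^{-1/2}\log m$ |
| $\mathcal E(\delta)=O(\delta^{-p})$, $p>2$ | $m^{-1/p}$ |

In general, $\bar r_m\to0$ whenever $\mathcal E$ is finite at every scale. This holds for all classes whose fat-shattering dimension is finite at every scale [28].

### 2.1 A Motivating Example

Let $x\in\mathbb Q^D$ and $y=sWx\in\mathbb Q^d$, with $d\ll D$. The matrix $W$ is unknown, and $s>0$ is a random intensity whose law depends on $x$ in an arbitrary way. The label is $z=\mathbf 1[\langle v,y\rangle>0]$. Take $\mathcal F$ and $\mathcal H$ to be the halfspaces in $y$ and in $x$.

Here the heads are discontinuous, $y$ cannot be predicted in norm, and its conditional law cannot be estimated. Still, Theorem 2 gives risk $\tilde O(d/n+D/m)$ from $n$ labels and $m$ pairs, knowing only $\mathcal F$ and $\mathcal H$. Unimodal learning needs $\Omega(D)$ labels.

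The example also shows the difficulty. For each $v$, it is easy to fit a unimodal predictor $h_v$. But at a new $x$, the answers $(h_v(x))_v$ need not come from any distribution on $\mathcal Y$. A connection must reconcile infinitely many such answers without harming any task.

**Remark.** In general the connection must be random. Suppose $y$ is a fair bit independent of $x$, with $f(x,y)=y$ and $\mathcal H=\{1/2\}$. Then every map $g:\mathcal X\to\{0,1\}$ has regret $1/4$.

## 3 The Case of Arbitrary Paired Data

The following is our main result.

**Theorem 1.** *For all $\mathcal F$, $\mathcal H$ and $m$, there is an algorithm that maps $m$ independent unlabeled pairs to a connection $\hat g$ such that, for every $\mu$,*

$$\mathbb E\,\sup_{f\in\mathcal F}\Big[L_f(f\circ\hat g)-\inf_{h\in\mathcal H}L_f(h)\Big]\le C\,\bar r_m .$$

The supremum is inside the expectation, so tasks may be chosen after $\hat g$ is seen. The comparison with $\mathcal H$ has leading constant one.

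The algorithm hides the query among training inputs whose second modality has been masked. It repeatedly imputes all masked values and then unmasks one. Its output is a weighted average of the imputations at the query.

Each imputation minimizes a sum of three terms:

1. An exponentially weighted score controls a finite net of tasks, which gives the fast rate.
2. A moment-matching term, tested against the earlier imputations, controls what the net misses.
3. A penalty keeps the net accurate on generated points. This takes the place of the Lipschitz assumption.

The true masked values are always a candidate in this minimization. That is why no realizability assumption is needed.

The second stage needs only *unimodal* labeled examples $(x_i,z_i)_{i\le n}$, independent of the pairs. Writing $u_a=f_a\circ\hat g$, choose $f_1,f_2\in\mathcal F$ to minimize, within $1/n$,

$$\frac1n\sum_{i=1}^n\Big[(u_1(x_i)-z_i)^2+(u_2(x_i)-z_i)^2-\tfrac14(u_1(x_i)-u_2(x_i))^2\Big].\tag{1}$$

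Set $\hat f=(f_1+f_2)/2$. Define the bias of the heads by

$$\beta=\inf_{f\in\mathcal F}\mathbb E\,\big|\mathbb E[z-f(x,y)\mid x]\big| .$$

It vanishes, for instance, when $\mathbb E[z\mid x,y]\in\mathcal F$.

**Theorem 2.** *For every $\mu$,*

$$\mathbb E\,L(\hat f\circ\hat g)-\inf_{h\in\mathcal H}L(h)\le C\big(r_n(\mathcal F)+\bar r_m\big)+2\beta .$$

Thus labels pay only for the heads. The unimodal class is paid for entirely with unlabeled pairs.

**Remark.** Lu [1] shows that a realizability term is unavoidable when the benchmark sees $y$ at test time. This is consistent with Theorem 2. Suppose $f^*=\mathbb E[z\mid x,y]$ is $K$-Lipschitz in $y$, and $\mathcal H$ contains $f^*\circ g$ for a deterministic $g$. Then $\inf_hL(h)$ exceeds the multimodal optimum by at most $K^2\,\mathbb E\|g(x)-y\|^2$. So the term bounds a gap between the two benchmarks, and it is not an additional cost of learning a connection.

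### 3.1 Universality of Learning a Connection

Could another use of multimodal data succeed where learning a connection fails? Because Theorem 1 makes no assumption on $\mu$, it rules this out. Write $\eta_f(x)=\mathbb E[f(x,y)\mid x]$, and let $\|\cdot\|_\mu$ be the $L_2(\mu)$ norm.

**Theorem 3.**

*(a) Let $\mathsf A$ be any algorithm that maps $n_0$ triples with binary labels and $m_0$ pairs to a unimodal predictor. From $n_0+m_0+m$ unlabeled pairs one can learn $\hat g$ such that, for every $\mu$ with binary labels,*

$$\mathbb E\,L(\hat f\circ\hat g)\le\mathbb E\,L(\mathsf A)+C\Big(r_n(\mathcal F)+\bar r_m(\mathcal F)+\frac{n_0\ln(em)}m\Big)+2\beta .$$

*(b) Suppose $N(\mathcal F,\delta)<\infty$ for all $\delta>0$, and let $\mathcal P$ be any family of laws of $(x,y)$. The following are equivalent.*

1. *Some algorithm, given pairs and triples with $z\sim\mathrm{Bernoulli}(f(x,y))$, outputs $\hat u$ with $\mathbb E\|\hat u-\eta_f\|_\mu^2\to0$, uniformly over $\mathcal P$ and $f\in\mathcal F$.*
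2. *Some algorithm, given only pairs, outputs $\hat g$ with $\mathbb E\sup_{f\in\mathcal F}\|f\circ\hat g-\eta_f\|_\mu^2\to0$, uniformly over $\mathcal P$.*

A learnable connection is therefore necessary as well as sufficient, once its quality is measured through the tasks.

## 4 The Role of Heterogeneity Revisited

In [1], the multimodal advantage needs two ingredients. One is a connection. The other is *heterogeneity*, meaning that the task is easier with both modalities. By Theorem 2, the first needs no assumption when the goal is to match the best unimodal model. The next theorem shows that our rates are optimal and quantifies the gain from the second.

Say that a class has *exponent $p$* if $\ln N(\cdot,\delta)\le2\delta^{-p}$ for all $\delta>0$.

**Theorem 4.** *Let $0<p\le p'<2$ and $1\le n\le m$.*

*(a) There are classes of exponent $p$ for which every algorithm has $\mathbb E\,\mathrm{Reg}(\hat g)=\Omega(m^{-2/(2+p)})$ on some $\mu$. For pseudo-dimension $d$, the corresponding bound is $\Omega(\min\{1,d/m\})$. In both cases, either $\mathcal F$ or $\mathcal H$ can be taken to be a singleton.*

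*(b) Consider distributions with $\beta=0$, and take the worst case over $\mathcal F$ of exponent $p$ and $\mathcal H$ of exponent $p'$. The minimax excess risk over $\mathcal H$, given $n$ triples and $m$ pairs, is*

$$\Theta\big(n^{-2/(2+p)}+m^{-2/(2+p')}\big),$$

*with constants depending on $p$ and $p'$. The algorithm of Theorem 2 attains this rate. For learners that never see $y$, the minimax excess risk is $\Omega(n^{-2/(2+p')})$, even if they know the law of $x$.*

### 4.1 Comparison with Task-Specific Learning

For one known task, distillation already gives guarantees similar to Theorem 2 [9]. It fits a teacher, labels the pairs with it, and trains a student in $\mathcal H$. Each task gets its own student, and different students can contradict one another.

What is new here is that one generative model, fixed before any label is seen, replaces all of these students. Its answers respect every pointwise linear relation among the heads. For example, $f\le f'$ implies $f\circ\hat g\le f'\circ\hat g$. By Theorem 4(a) with $\mathcal F$ a singleton, its rate for $p<2$ is already necessary for a single student.

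## 5 Limitations and Future Directions

**Computation.** The algorithm optimizes over imputations of a whole sample and is not efficient. We do not show that likelihood or diffusion training has the same guarantee.

**Other losses.** The proof uses the curvature of the squared loss. It does not give an agnostic bound for classification error.

**Sharpness.** A factor $\log^2m$ remains for parametric classes. For $p\ge2$ we recover the regression upper bounds of [18], but we do not prove matching lower bounds.

## 6 Conclusion

A generative connection can be learned from arbitrary paired data at the rate of scalar regression, for all tasks in a learnable class at once. With well-specified heads, the two-stage method of [1] can then match any other algorithm up to vanishing terms. Its advantage over unimodal learning comes from the heads being simpler than the unimodal predictors they replace.

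## A A Comparison Lemma

Let $\Theta=\mathcal F\times\mathcal H$. A *record* is a triple $\xi=(x,y,q)$, where $q$ is a distribution on $\mathcal Y$. It may also carry a label. For $\theta=(f,h)$, put $\theta(\xi)=(f(x,y),f(x,q),h(x))$.

Call a bounded family *simple* if it consists of the functions $\xi\mapsto\Lambda_\xi(\theta(\xi),\theta'(\xi))$, where $(\theta,\theta')$ ranges over a fixed subset of $\Theta^2$ and each $\Lambda_\xi:[0,1]^6\to\mathbb R$ is 3-Lipschitz in each argument. Write $\mathrm{av}_I$ for the average over the indices in $I$.

**Lemma 5.** *Let $(\xi_i)$ be a finite exchangeable sequence of records, and let $I,J$ be fixed index sets of size at least $s$. For every simple family $\mathcal A$,*

$$\mathbb E\sup_{a\in\mathcal A}\Big[|\mathrm{av}_Ia-\mathrm{av}_Ja|-\tfrac1{40}\big(\mathrm{av}_Ia^2+\mathrm{av}_Ja^2\big)\Big]\le Cr_s .$$

*Proof.* By averaging over $s$-element subsets and using Jensen's inequality, we may assume $|I|=|J|=s$. Indices in $I\cap J$ cancel in the first term, and we drop their penalty.

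Match $I\setminus J$ with $J\setminus I$, and swap each matched pair independently with probability $1/2$. This preserves both the law and the penalty. The expectation is therefore at most twice the largest possible value of

$$\mathbb E_\sigma\sup_{b\in T}\big[\langle\sigma,b\rangle-\tfrac1{40}\|b\|^2\big].\tag{2}$$

Here $\sigma$ is uniform on $\{\pm1\}^s$, and the inner product and norm are normalized by $\langle b,b'\rangle=\frac1s\sum_ib_ib'_i$. The set $T$ consists of the vectors $\pm(a(\xi_1),\dots,a(\xi_{s'}),0,\dots,0)$, for some fixed $s'\le s$ records. The case $s'=0$ is trivial.

Let $Q$ choose one of these records uniformly and return, with equal probability, either $(x,y)$ or $(x,y')$ with $y'\sim q$. Cover $\mathcal F$ in $L_2(Q)$, and cover $\mathcal H$ in the $x$-marginal of $Q$. By Jensen's inequality and the Lipschitz property, $T$ is covered by $e^{2\mathcal E(\delta)}$ sets of diameter at most $6(2\sqrt2+1)\delta\le24\delta$.

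Fix $0<\alpha\le\gamma$. Take the cover with $\delta=\gamma$, and let $b^\circ$ be a representative of the set containing $b$. Since $\|b\|^2\ge\frac12\|b^\circ\|^2-(24\gamma)^2$, the quantity (2) is at most

$$\mathbb E\max_{b^\circ}\big[\langle\sigma,b^\circ\rangle-\tfrac1{80}\|b^\circ\|^2\big]+C\gamma^2+\mathbb E\sup_b\langle\sigma,b-b^\circ\rangle .$$

Each variable $X$ in the maximum satisfies $\mathbb Ee^{sX/40}\le1$. Hence the first term is at most $80\mathcal E(\gamma)/s$.

For the last term we use Dudley's bound in the form of [29]. A set of radius at most $\rho$ with covering numbers $N(\delta)$ has Rademacher average at most

$$4\alpha'+\frac{12}{\sqrt s}\int_{\alpha'}^\rho\sqrt{\ln N(\delta)}\,d\delta\qquad(0<\alpha'\le\rho).$$

Our set of differences has radius at most $48\gamma$, and its log covering number at scale $48\delta$ is at most $4\mathcal E(\delta)$. Take $\alpha'=48\alpha$ and optimize over $\alpha$ and $\gamma$. ∎

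We use two consequences. First, if $0\le a\le2$ throughout the family, then $a^2\le2a$, and rearranging gives

$$\mathbb E\sup_a\,[\mathrm{av}_Ia-2\,\mathrm{av}_Ja]\le Cr_s.\tag{3}$$

Second, for a prediction $u$, a competitor $h$ and a target $c$ in $[0,1]$, put

$$e=(u-c)^2-(h-c)^2,\qquad V=(u-h)^2 .$$

Then $(e+V/8)^2\le5V$. Suppose the records are i.i.d. and the functions $e+V/8$ form a simple family. Apply Lemma 5 with $I$ indexing an independent sample, and then apply Jensen's inequality to that sample. This gives

$$\mathbb E\sup\big[\mathbb E_\xi e-\mathrm{av}_J(e+V/4)\big]\le Cr_{|J|}.\tag{4}$$

## B Proof of Theorem 1

Since $\mathrm{Reg}\le1$ and $\bar r_m\ge1/m$, we may assume $m\ge4$. Let $k=\lfloor m/4\rfloor$. Take from the sample a block $B$ of $k$ pairs and a disjoint pool $P$ of $3k$ pairs.

### B.1 The algorithm

**The net.** Fix $\gamma$ with $\gamma^2+\mathcal E(\gamma)/k\le2r_k$. Partition $\mathcal F$ and $\mathcal H$ into as few sets as possible of diameter at most $\gamma$ in the empirical $L_2$ norm of $B$, and choose a representative of each set. This maps $\theta=(f,h)$ to $\theta^\circ=(f^\circ,h^\circ)$ in a finite set $\Theta_0$ with $\ln|\Theta_0|\le2kr_k$. Define

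$$\begin{aligned}
\omega_\theta(x,y)&=(f-f^\circ)^2(x,y)+(h-h^\circ)^2(x),\\
\phi_\theta(x,y,y')&=f(x,y)\,(f(x,y')-h(x)),\qquad \psi_\theta=\phi_\theta-\phi_{\theta^\circ}.
\end{aligned}$$

Then $\mathrm{av}_B\,\omega_\theta\le2\gamma^2$. Also $|\psi_\theta|\le|f-f^\circ|(x,y)+|f-f^\circ|(x,y')+|h-h^\circ|(x)$, so

$$\psi_\theta(x,y,y')^2\le3\,\omega_\theta(x,y)+3\,\omega_\theta(x,y').\tag{5}$$

**A run.** A run takes inputs $x_1,\dots,x_{2k}$ and values $y_1,\dots,y_{k-1}$. It attaches an independent uniform tag in $[0,1]$ to each index. For $1\le j<t\le k$ let $I_{jt}=\{j,\dots,t-1\}$, and for $1\le t\le k$ let

$$R_t=\{t,\dots,2k\},\qquad \tau_t=\frac tk,\qquad \lambda_t=\frac4{t+3}.$$

Start with $q^1_i=\delta_{y_0}$ for a fixed $y_0\in\mathcal Y$. Round $t$ chooses an imputation $v^t\in\mathcal Y^{R_t}$ and sets

$$q_i^{t+1}=(1-\lambda_t)q^t_i+\lambda_t\delta_{v^t_i}\qquad(i\in R_t).$$

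Since $\lambda_1=1$, for $t\ge2$ we have $q_i^t=\sum_{j<t}w_{jt}\delta_{v_i^j}$ with weights summing to one. These satisfy $w_{jt}/w_{j+1,t}=j/(j+3)$ and $w_{t-1,t}=4/(t+2)$. Hence

$$\tau_tw_{jt}\le4/k.\tag{6}$$

To specify $v^t$, define

$$\begin{aligned}
D_i^t(\theta)&=\big(f(x_i,v_i^t)-f(x_i,y_i)\big)\big(f(x_i,q_i^t)-h(x_i)\big),\\
V_i^t(\theta)&=\big(f(x_i,q_i^t)-h(x_i)\big)^2,\\
G_t(\theta)&=\tau_t\big(D^t_t(\theta)-V^t_t(\theta)/32\big).
\end{aligned}$$

Let $\pi_t$ be the distribution on $\Theta_0$ proportional to $\exp(\frac1{64}\sum_{j<t}G_j)$. For $v\in\mathcal Y^{R_t}$, put

$$\begin{aligned}
O_t(v)&=\mathbb E_{(f,h)\sim\pi_t}\,\mathrm{av}_{R_t}\,f(x_i,v_i)\big(f(x_i,q_i^t)-h(x_i)\big),\\
M_t(v)&=\sup_{\theta\in\Theta}\sum_{j<t}w_{jt}\Big[\mathrm{av}_{R_t}\psi_\theta(x_i,v_i,v_i^j)-\mathrm{av}_{I_{jt}}\psi_\theta(x_i,y_i,v_i^j)\Big],\\
\Omega_t(v)&=\sup_{\theta\in\Theta}\mathrm{av}_{R_t}\,\omega_\theta(x_i,v_i).
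\end{aligned}$$

These functions use $y_i$ only for $i<t$. Choose $v^t$ within $1/k$ of the infimum of

$$\tau_tO_t(v)+\tau_tM_t(v)+5\,\Omega_t(v).\tag{7}$$

To make the choice unique, list the coordinates in the order of their tags, and take the first admissible vector in a fixed enumeration of $\mathcal Y^{|R_t|}$.

**The connection.** Let $\mathbf i$ be an ordered tuple of $2k-1$ distinct indices from $P$. Perform a run on these pairs, with the query $x$ in position $2k$, and set

$$\kappa_{\mathbf i}(x)=\frac2{k+1}\,\mathbb E_{\rm tags}\sum_{t=1}^k\tau_tq^t_{2k}.$$

This is a probability distribution because $\sum_t\tau_t=(k+1)/2$. The output $\hat g$ is the average of $\kappa_{\mathbf i}$ over all tuples $\mathbf i$.

### B.2 Symmetry

Permuting the tagged inputs within $R_t$ permutes the coordinates of $v^1,\dots,v^t$ in the same way. We check this by induction on $t$. The claim holds for $v^j$ with $j<t$ because $R_t\subset R_j$. It follows that $\pi_t$ is unchanged and that (7) is merely relabeled. The choice by tags respects this relabeling.

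Now consider a run on $2k$ i.i.d. pairs, independent of $B$. Write $\bar D^t=\mathrm{av}_{R_t}D^t_i$ and $\bar V^t=\mathrm{av}_{R_t}V^t_i$. Symmetry has two consequences.

**(S1)** Given $B$, the records $(x_i,y_i,\delta_{v_i^j})_{i\in R_j}$ are exchangeable.

**(S2)** Let $\mathcal T_t$ be the $\sigma$-field generated by $B$, the first $t-1$ tagged pairs, and the unordered set of the remaining tagged pairs. These $\sigma$-fields increase with $t$. The quantities $\pi_t,\bar D^t,\bar V^t$ are $\mathcal T_t$-measurable, and $G_t$ is $\mathcal T_{t+1}$-measurable. Given $\mathcal T_t$, the pair in position $t$ is uniform among the remaining ones, so

$$\mathbb E[D_t^t\mid\mathcal T_t]=\bar D^t,\qquad\mathbb E[V_t^t\mid\mathcal T_t]=\bar V^t .$$

The rest of the proof concerns the random variable

$$\Gamma=\sup_{\theta\in\Theta}\sum_{t=1}^k\tau_t\big(\bar D^t(\theta)-\bar V^t(\theta)/8\big).$$

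### B.3 The regret is controlled by $\Gamma$

Fix $\theta$ and consider position $2k$ of a run, dropping the subscript. Let $a_t=f(x,v^t)$, $u_t=f(x,q^t)$, $c=f(x,y)$ and $h=h(x)$. Put $e^t=(u_t-c)^2-(h-c)^2$. Then

$$e^t+V^t=2(u_t-h)(u_t-a_t)+2D^t .$$

Since $u_{t+1}=u_t+\lambda_t(a_t-u_t)$, expanding $V^{t+1}$ gives

$$2(u_t-h)(u_t-a_t)\le\frac{V^t-V^{t+1}}{\lambda_t}+\lambda_t .$$

Multiply by $t$ and sum by parts. The numbers $t/\lambda_t=t(t+3)/4$ have increments $(t+1)/2$, and $t\lambda_t\le4$. So the resulting sum is at most $\frac12\sum_ttV^t+5k$. Dividing by $k$ and rearranging, we obtain

$$\sum_t\tau_t\big(e^t+V^t/4\big)\le5+2\sum_t\tau_t\big(D^t-V^t/8\big).\tag{8}$$

For a tuple $\mathbf i$, let $e_{\mathbf i}$ and $V_{\mathbf i}$ be the functions $e$ and $V$ with prediction $f(x,\kappa_{\mathbf i}(x))$, competitor $h(x)$ and target $f(x,y)$. By convexity of the loss,

$$\mathrm{Reg}(\hat g)\le\operatorname*{avg}_{\mathbf i}\sup_\theta\Big[\mathbb E_\mu e_{\mathbf i}-\mathrm{av}_{P\setminus\mathbf i}(e_{\mathbf i}+V_{\mathbf i}/4)\Big]+\sup_\theta\operatorname*{avg}_{\mathbf i}\mathrm{av}_{P\setminus\mathbf i}(e_{\mathbf i}+V_{\mathbf i}/4).$$

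The $k+1$ pairs in $P\setminus\mathbf i$ are independent of $\kappa_{\mathbf i}$. By (4), the first term has expectation at most $Cr_k$.

For each fixed $\theta$, the expression in the second term is an average over all ordered $2k$-tuples from $P$, evaluated at the last position. By convexity and (8), it is at most the average, over these tuples and their tags, of

$$\frac2{k+1}\Big(5+2\sum_t\tau_t\big(D^t_{2k}(\theta)-V^t_{2k}(\theta)/8\big)\Big).$$

By symmetry, this average is unchanged when $D^t_{2k}$ and $V^t_{2k}$ are replaced by $\bar D^t$ and $\bar V^t$. After that replacement, move the supremum over $\theta$ inside the average. Each tuple is an i.i.d. sample, so

$$\mathbb E\,\mathrm{Reg}(\hat g)\le Cr_k+\frac{10+4\,\mathbb E\Gamma}{k+1}.\tag{9}$$

### B.4 Bounding $\Gamma$

**Step 1: the net.** We have $(D^t_i)^2\le V_i^t\le1$, and hence $G_t^2\le2\tau_tV_t^t$. The inequality $\exp(b)\le1+b+b^2$ for $|b|\le1$ gives

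$$\exp(G_t/64)\le1+\frac{\tau_t}{64}D_t^t,\qquad \exp(-G_t/64)\le1-\frac{\tau_t}{64}\big(D_t^t-V_t^t/16\big).$$

Apply the first inequality to the successive normalizing constants of $\pi_t$. This yields

$$\max_{\Theta_0}\sum_tG_t\le64\ln|\Theta_0|+\sum_t\tau_t\,\mathbb E_{\pi_t}D_t^t .$$

By the second inequality and (S2), for each $\theta\in\Theta_0$,

$$\mathbb E\Big[\exp\Big(\frac1{64}\sum_t\big[\tau_t(\bar D^t-\bar V^t/16)-G_t\big]\Big)\,\Big|\,B\Big]\le1 .$$

Thus the expected maximum over $\Theta_0$ of the sum in the exponent is at most $64\,\mathbb E\ln|\Theta_0|$.

Write $y$ for the vector of true values on $R_t$. Then $\mathbb E_{\pi_t}\bar D^t=O_t(v^t)-O_t(y)$. Adding the two bounds, and using (S2) and $\ln|\Theta_0|\le2kr_k$, gives

$$\mathbb E\max_{\Theta_0}\sum_t\tau_t\big(\bar D^t-\bar V^t/16\big)\le256\,kr_k+\sum_t\tau_t\,\mathbb E\big[O_t(v^t)-O_t(y)\big].\tag{10}$$

**Step 2: from the net to all tasks.** For $j<t$, define

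$$Z_{jt}=\sup_\theta\big|\mathrm{av}_{R_t}\psi_\theta(x_i,y_i,v_i^j)-\mathrm{av}_{I_{jt}}\psi_\theta(x_i,y_i,v_i^j)\big| .$$

For $t\ge2$ we have

$$D_i^t(\theta)-D_i^t(\theta^\circ)=\sum_{j<t}w_{jt}\big[\psi_\theta(x_i,v_i^t,v_i^j)-\psi_\theta(x_i,y_i,v_i^j)\big].$$

Averaging over $R_t$ gives

$$\bar D^t(\theta)-\bar D^t(\theta^\circ)\le M_t(v^t)+\sum_{j<t}w_{jt}Z_{jt}.$$

Next, Jensen's inequality gives

$$V^t_i(\theta^\circ)\le2V^t_i(\theta)+4\sum_{j<t}w_{jt}\,\omega_\theta(x_i,v_i^j).$$

Since $R_t\subset R_j$ and $|R_j|\le2|R_t|$, the average of $\omega_\theta(x_i,v_i^j)$ over $R_t$ is at most $2\Omega_j(v^j)$. Together these bounds give

$$\bar D^t(\theta)-\frac{\bar V^t(\theta)}8\le\bar D^t(\theta^\circ)-\frac{\bar V^t(\theta^\circ)}{16}+M_t(v^t)+\sum_{j<t}w_{jt}\Big(Z_{jt}+\frac{\Omega_j(v^j)}2\Big).\tag{11}$$

For $t=1$ the sums are empty, and (11) holds after adding $3$ to the right side.

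**Step 3: comparison with the truth.** The vector $y$ is a candidate in (7), and $M_t(y)\le\sum_jw_{jt}Z_{jt}$. With (6), this gives

$$\tau_t\big[O_t(v^t)-O_t(y)+M_t(v^t)\big]\le\frac4k\sum_{j<t}Z_{jt}+5\,\Omega_t(y)-5\,\Omega_t(v^t)+\frac1k.\tag{12}$$

Multiply (11) by $\tau_t$ and sum over $t$. Applying (6), (10) and (12), we obtain

$$\mathbb E\Gamma\le4+256\,kr_k+\frac8k\sum_{j<t\le k}\mathbb EZ_{jt}+\sum_t\mathbb E\big[5\,\Omega_t(y)-3\,\Omega_t(v^t)\big].\tag{13}$$

**Step 4: the remaining terms.** Given $B$, the families $\{\psi_\theta\}$ and $\{\omega_\theta\}$ are simple. By (S1), Lemma 5 applies with $s=t-j$ and gives

$$\mathbb EZ_{jt}\le Cr_{t-j}+\tfrac1{40}\,\mathbb E\sup_\theta\big(\mathrm{av}_{I_{jt}}+\mathrm{av}_{R_t}\big)\psi_\theta(x_i,y_i,v^j_i)^2 .$$

Bound $\psi_\theta^2$ by (5). Each resulting average over $R_t$ is at most twice the corresponding average over $R_j$. By (3), the same is true of the averages over $I_{jt}$, up to an expected uniform error $Cr_{t-j}$. Hence

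$$\mathbb EZ_{jt}\le Cr_{t-j}+\tfrac3{10}\,\mathbb E\big[\Omega_j(y)+\Omega_j(v^j)\big].$$

Substitute this into (13). The total coefficient of each $\mathbb E\,\Omega_j(v^j)$ is at most $\frac{24}{10}-3<0$, so these terms can be dropped:

$$\mathbb E\Gamma\le4+256\,kr_k+C\sum_{s\le k}r_s+8\sum_t\mathbb E\,\Omega_t(y).$$

Finally, apply (3) to the i.i.d. pairs in $R_t$ and $B$, using the family of all functions $(f-f')^2+(h-h')^2$. This gives

$$\mathbb E\,\Omega_t(y)\le4\gamma^2+Cr_k\le Cr_k .$$

Since $1/k\le r_k\le\bar r_k$, we conclude that $\mathbb E\Gamma\le Ck\bar r_k$. The theorem follows from (9) and $\bar r_k\le(m/k)\bar r_m\le7\bar r_m$. ∎

## C Proof of Theorem 2

Condition on $\hat g$ and fix $f\in\mathcal F$. Put $u=f\circ\hat g$ and $\hat u=(u_1+u_2)/2=\hat f\circ\hat g$. Let $L_n$ and $\|\cdot\|_n$ denote the empirical risk and norm on the labeled sample.

Compare (1) at $(f_1,f_2)$ with the mean of its values at $(f_1,f)$ and $(f_2,f)$. This gives

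$$\tfrac12L_n(u_1)+\tfrac12L_n(u_2)-\tfrac14\|u_1-u_2\|_n^2\le L_n(u)-\tfrac18\big(\|u_1-u\|_n^2+\|u_2-u\|_n^2\big)+\tfrac1n .$$

The left side equals $L_n(\hat u)$. By convexity,

$$L_n(\hat u)-L_n(u)+\tfrac14\|\hat u-u\|_n^2\le1/n .$$

Apply (4) to the labeled records $(x_i,y_0,\hat g(x_i))$, with target $z_i$ and the fixed competitor $u$. The family is indexed by $(f_1,f_2)$ and does not involve $\mathcal H$. Therefore

$$\mathbb E\big[L(\hat f\circ\hat g)\mid\hat g\big]\le L(f\circ\hat g)+Cr_n(\mathcal F).\tag{14}$$

For every $h\in\mathcal H$,

$$\begin{aligned}
L(u)-L(h)&=L_f(u)-L_f(h)+2\,\mathbb E\big[(f(x,y)-z)(u(x)-h(x))\big]\\
&\le\mathrm{Reg}(\hat g)+2\,\mathbb E\big|\mathbb E[z-f(x,y)\mid x]\big| .
\end{aligned}$$

Take the supremum over $h$, apply Theorem 1, and optimize over $f$. ∎

## D Proof of Theorem 3

**(a)** Set aside $n_0+m_0$ pairs and draw the random seed of $\mathsf A$. Run $\mathsf A$ on all $2^{n_0}$ labelings of the first $n_0$ pairs. Let $\mathcal H$ be the set of outputs, clipped to $[0,1]$. One of these labelings consists of the unobserved true labels, so

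$$\mathbb E\min_{h\in\mathcal H}L(h)\le\mathbb E\,L(\mathsf A).$$

Since $\ln|\mathcal H|\le n_0$ and $\gamma\sqrt{n_0/s}\le\gamma^2+n_0/s$, we have $r_s\le2r_s(\mathcal F)+2n_0/s$. Apply Theorem 2 to the remaining data, conditionally on $\mathcal H$.

**(b)** When $\mathbb E[z\mid x,y]=f(x,y)$, every $u$ satisfies

$$L(u)-L(\eta_f)=L_f(u)-L_f(\eta_f)=\|u-\eta_f\|_\mu^2 .$$

Thus (14), which holds for any connection, shows that statement 2 implies statement 1.

Conversely, fix $\delta>0$ and choose sample sizes at which the algorithm of statement 1 has expected error at most $\delta^2/2$. Build the list of part (a) on each of $b$ independent blocks, where $2^{-b}N(\mathcal F,\delta)\le\delta^2$. Let $\mathcal H$ be the union of these lists. Its size is bounded independently of $\mu$.

For the analysis, take a $\delta$-net of $\mathcal F$ in $L_2(\mu)$ with at most $N(\mathcal F,\delta)$ members. For each member $f$, Markov's inequality shows that each list contains a function within $\delta$ of $\eta_f$ with probability at least $1/2$. So with probability at least $1-\delta^2$, the class $\mathcal H$ contains such a function for every member of the net. Conditional expectation is a contraction in $L_2$, and hence

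$$\mathbb E\sup_{f\in\mathcal F}\min_{h\in\mathcal H}\|h-\eta_f\|_\mu^2\le5\delta^2 .$$

Theorem 1, applied to $m$ fresh pairs, now gives

$$\mathbb E\sup_f\|f\circ\hat g-\eta_f\|_\mu^2\le5\delta^2+o(1)\qquad(m\to\infty),$$

uniformly over $\mathcal P$. Since $\delta$ was arbitrary, statement 2 follows. ∎

## E Proof of Theorem 4

**(a)** We use Assouad's method. Let $x$ be uniform on $\{1,\dots,d\}$, let $\mathcal Y=\{\pm1\}$, and put $f_0=\frac12+\frac y4$. For $\gamma\le1/8$ and $\epsilon\in\{\pm1\}^d$, let $\mu_\epsilon$ satisfy $\mathbb E[y\mid x]=4\gamma\epsilon_x$. The conditional mean of $f_0$ is then $h_\epsilon(x)=\frac12+\gamma\epsilon_x$. With $\mathcal F=\{f_0\}$ and $\mathcal H=\{h_\epsilon\}_\epsilon$,

$$\mathrm{Reg}(g)=\|f_0\circ g-h_\epsilon\|_{\mu_\epsilon}^2 .$$

The classes $\mathcal F=\{f_0-\gamma\epsilon_x\}_\epsilon$ and $\mathcal H=\{1/2\}$ give exactly the same regret. So either class can be the singleton.

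Flipping one sign of $\epsilon$ changes the law of $m$ pairs by Kullback–Leibler divergence at most $64\gamma^2m/d$. If $d\ge128\gamma^2m$, Pinsker's inequality bounds the total variation distance by $1/2$. For uniform $\epsilon$, any estimator therefore gets each sign wrong with probability at least $1/4$. A wrong sign costs at least $\gamma^2/d$, so $\mathbb E\,\mathrm{Reg}\ge\gamma^2/4$ for some $\epsilon$.

For pseudo-dimension $d$, take $\gamma^2=\min\{1/64,\,d/(128m)\}$.

For exponent $p$, take $2\gamma=(256m)^{-1/(2+p)}$ and $d=\lceil(2\gamma)^{-p}\rceil$. Both conditions on $\gamma$ hold. The nontrivial class has $2^d$ members and diameter at most $2\gamma$, so it has exponent $p$.

**(b)** The upper bound is Theorem 2. For the lower bounds we use the construction above three times, always with $\beta=0$.

- Take $\mathcal F=\{f_0\}$ and $z=f_0(x,y)$, with exponent $p'$ and sample size $n+m\le2m$. This gives $\Omega(m^{-2/(2+p')})$.
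- Take $\mathcal F=\mathcal H=\{h_\epsilon\}_\epsilon$, with exponent $p$ and sample size $n$. Keep the law of $(x,z)$ from the construction and make $y$ constant. Unlabeled pairs then carry no information, which gives $\Omega(n^{-2/(2+p)})$.
- Take the first instance with sample size $n$. The law of $x$ is known, and a learner that never sees $y$ has only $n$ informative examples. This gives $\Omega(n^{-2/(2+p')})$. ∎
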